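# Secret-Key Agreement Using Physical Identifiers: The Limits of Entropic Expressions With One Auxiliary Random Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**—The capacity region of secret-key agreement using physical identifiers is known in a form with two auxiliary random variables, and Yachongka, Yagi, and Ochiai showed that one suffices for degraded and less noisy authentication channels. We study how far this reduction can be extended for finite alphabets. We consider every expression that is a union, over one auxiliary variable, of sets determined by the joint entropies of the system variables and their conditional entropies given the auxiliary. First, among such expressions that use the usual Markov chain, satisfy a mild continuity condition, and are inner bounds for all systems, we find the largest one explicitly. Second, with neither the Markov nor the continuity assumption, we show that no such expression gives the capacity region of every system. There is a five-bit identifier with key capacity $2/5$ bit for which no expression that is correct on stochastically degraded channels yields a positive key rate, even after regularization. Finally, our inner bound loses at most one third of the entropy of the enrollment measurement in key rate, and no such expression that is an inner bound for all systems attains a smaller fraction.

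## I. Introduction

A device can be authenticated by a key derived from a physical identifier, such as the output of a physical unclonable function. At enrollment, an encoder measures the identifier through the *enrollment channel* (EC) and produces a secret key and public helper data. At authentication, a decoder recovers the key from the helper data and a second measurement. An eavesdropper (Eve) sees the helper data and has a measurement of her own. The main channel to the decoder and Eve's channel together form the *authentication channel* (AC).

The achievable secret-key, storage, and privacy-leakage rates are described by an optimization over auxiliary random variables. Each additional variable makes the description harder to evaluate, so it is useful to know how many are needed.

### A. Related Work

The one-way key capacity of Ahlswede and Csiszár [1] and its rate-limited version [2] involve two auxiliary variables. Privacy leakage was studied in [3], [4], and Eve's measurement was included in [5]. Günlü et al. [6] obtained the capacity regions with a noisy EC, again with two auxiliary variables. Yachongka, Yagi, and Ochiai [7] reduced the number to one for degraded and less noisy ACs.

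The closest negative results concern wiretap channels. Ozel and Ulukus [8] studied when channel prefixing can be omitted. Sreekumar et al. [9] showed that deleting one of the two auxiliary variables from the cost-constrained secrecy capacity can strictly reduce its value. Results of this kind rule out a particular simplification of a particular formula. They leave open whether a different formula has fewer variables.

The question of what counts as a single-letter formula goes back to Körner [10]. Li [11] classified such formulas by quantifier alternation. The set of entropy values obtainable by adjoining one variable to a pair is studied in [12], [13]. In particular, Matveev and Romashchenko [13] show that its lower boundary is nearly extremal for pairs supported on expanders.

### B. Motivations

The authors of [7] ask whether one auxiliary variable suffices for a wider class of ACs [7, Remark 2]. They also observe that one of their converses does not follow by directly reducing the constraints in [6]. A limit on their approach should therefore cover new expressions, including ones with different Markov chains or side conditions. To our knowledge, no lower bound of this generality was known, even for the key capacity in [1].

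### C. Summary of Contributions

- We find the largest one-auxiliary inner bound among those that use the usual Markov chain, satisfy a continuity condition, and hold for all systems (Theorem 2).
- On a class that we call split systems, dropping the Markov and continuity requirements does not raise the key rate of an inner bound that holds for all systems. Neither does regularization (Theorem 3 and Corollary 1).
- We give a five-bit identifier such that no one-auxiliary expression is correct both for it and for all stochastically degraded ACs (Theorem 4).
- The least possible worst-case loss of key rate, over one-auxiliary inner bounds that hold for all systems, is exactly one third of the entropy of the enrollment measurement (Theorem 5).

The method is to build a second system that has the same entropies as the given one, including those conditioned on the auxiliary variable, but a small capacity region. An expression cannot distinguish the two systems, so whatever it claims for the first must be achievable for the second. The second system is built from linear systems scrambled by a random matrix that the encoder does not know.

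Several tools are borrowed. Realizing entropy vectors by subspaces follows [14], and the monotone increments in Lemma 2 are those behind Han's inequality [15]. Rescaling entropies by a rare event is from [16]. The passage from approximate to exact realization is in the spirit of Matúš [17], and inequality (15) is a form of the universal hashing bound [18].

### D. Modeling Assumptions

Sources and channels are memoryless with finite alphabets, and Eve is passive. An expression is always a union over the auxiliary variable. It may use all mutual informations among disjoint groups of variables and all entropies and conditional entropies of the system variables. It may not use alphabet sizes, the entropy of the auxiliary variable itself, or a further optimization over source distributions. Definition 2 makes this precise.

### E. Notation and Organization

Logarithms are to base 2, and $[a]^+=\max\{a,0\}$. For vectors, $\le$, $\vee$, and $\wedge$ denote the componentwise order, maximum, and minimum. Section II formulates the problem, Section III states the main results, and Section IV gives the examples. Section V concludes, and the proofs are in the appendices.

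## II. System Models and Problem Formulations

### A. System Models

A *system* $M$ is a joint distribution of $(\tilde X,X,Y,Z)$ with $\tilde X-X-(Y,Z)$. Here $X$ is the identifier, and $\tilde X$, $Y$, $Z$ are the measurements of the encoder, the decoder, and Eve. The system is *visible* if $\tilde X=X$. It is *reversely degraded* if $P_{Y|X}$ is stochastically degraded with respect to $P_{Z|X}$. We write $M^n$ for $n$ independent copies regarded as one system. A variable $W$ is *generated from* $\tilde X$ if $W-\tilde X-(X,Y,Z)$.

In the generated-secret (GS) model, the encoder maps $\tilde X^n$ to a key $S\in\mathcal S$ and helper data $J\in\mathcal J$. In the chosen-secret (CS) model, $S$ is uniform and independent of the source, and $J$ is computed from $(\tilde X^n,S)$. In both, the decoder computes $\hat S$ from $(Y^n,J)$.

### B. Problem Formulations for the GS and CS Models

**Definition 1.** A tuple $R=(R_S,R_J,R_L)\in\mathbb R_+^3$ is achievable if, for every $\delta>0$ and all large $n$, some encoder and decoder satisfy

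$$\Pr\{\hat S\ne S\}\le\delta,\qquad H(S)+n\delta\ge\log|\mathcal S|\ge n(R_S-\delta),\qquad I(S;J,Z^n)\le\delta,$$

$$\log|\mathcal J|\le n(R_J+\delta),\qquad I(X^n;J,Z^n)\le n(R_L+\delta).$$

The closures of the achievable sets are $\mathcal R_G(M)$ and $\mathcal R_C(M)$. The *key capacity* $C(M)$ is the largest $R_S$ in $\mathcal R_G(M)$.

We say that $R'$ *dominates* $R$ if $0\le R_S\le R_S'$, $R_J\ge R_J'$, and $R_L\ge R_L'$. Both regions are convex and contain every tuple dominated by one of their members.

### C. The Capacity Regions With Two Auxiliary Random Variables

For $V-U-\tilde X-X-(Y,Z)$, put

$$\begin{aligned}
\kappa&=I(Y;U|V)-I(Z;U|V),\qquad \sigma=I(\tilde X;U|Y),\\
\lambda&=I(X;U,Y)-I(X;Y|V)+I(X;Z|V)\\
&=I(X;Z)+I(X;U|V,Y)+I(X;V|Z).
\end{aligned}\tag{1}$$

**Theorem 1** ([6, Theorems 3 and 4]; see [7, Theorem 1]). *The region $\mathcal R_G(M)$ is the union over $(V,U)$ of the sets $\{R\in\mathbb R_+^3: R_S\le\kappa,\ R_J\ge\sigma,\ R_L\ge\lambda\}$. The region $\mathcal R_C(M)$ is obtained by replacing $\sigma$ with $\sigma+\kappa$.*

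In particular, $R_L\ge I(X;Z)$ always holds, and reversely degraded systems have $C(M)=0$.

Moreover, $\mathcal R_C$ is the image of $\mathcal R_G$ under the linear bijection

$$(R_S,R_J,R_L)\mapsto(R_S,R_J+R_S,R_L).\tag{2}$$

One inclusion follows from $R_S\le\kappa$. The other follows by time sharing between $(\kappa,\sigma+\kappa,\lambda)$ and $(0,0,I(X;Z))$. We state our results for the GS model, and (2) transfers them to the CS model.

### D. Expressions With One Auxiliary Random Variable

Let $U$ be any finite-valued variable jointly distributed with a system $M$. The *information vector* $\mathbf v(M,U)$ lists $H(A)$ and $H(A|U)$ for all nonempty subtuples $A$ of $(\tilde X,X,Y,Z)$. It is *Markov* if $I(U;X,Y,Z|\tilde X)=0$.

**Definition 2.** A *one-auxiliary expression* is an arbitrary map $\Phi$ from information vectors to sets of rate tuples. Its region for $M$ is

$$\Phi[M]=\bigcup_U\Phi(\mathbf v(M,U)).$$

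It is *valid* on a class of systems if $\Phi[M]\subseteq\mathcal R_G(M)$ for every $M$ in the class.

Markov chains and other entropic side conditions are imposed by letting $\Phi(\mathbf v)$ be empty when they fail. No linearity or computability is assumed. We omit cardinality bounds obtained from the support lemma, since they do not change the union.

**Definition 3.** An expression $\Phi$ is *standard* if both of the following hold.

1. $\Phi(\mathbf v)$ is empty unless $\mathbf v$ is Markov.
2. If Markov vectors $\mathbf v_k$ converge to $\mathbf v$, then every $R\in\Phi(\mathbf v)$ with $R_S>0$ is the limit of tuples $R_k\in\Phi(\mathbf v_k)$, defined for all large $k$.

For example, impose the Markov chain and finitely many constraints $\alpha R_S-\beta R_J-\gamma R_L\le f(\mathbf v)$ on $\mathbb R_+^3$, with $f$ continuous and $\alpha,\beta,\gamma\ge0$ not all zero. The result is standard. This includes the expression of [7, Theorem 3], which gives $\mathcal R_G$ when the main channel is less noisy than Eve's:

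$$R_S\le I(Y;U)-I(Z;U),\qquad R_J\ge I(\tilde X;U|Y),\qquad R_L\ge I(X;U|Y)+I(X;Z).\tag{3}$$

## III. Statement of Main Results

For a Markov vector, denote the pair $\big(I(U;A),\,I(\tilde X;A|U)\big)$ by

$$h=(h_1,h_2),\quad x=(x_1,x_2),\quad y=(y_1,y_2),\quad z=(z_1,z_2)$$

for $A=\tilde X,X,Y,Z$, respectively. Data processing gives $h\ge x\ge y\vee z$.

**Definition 4.** For Markov $\mathbf v$, let $\Phi^*(\mathbf v)$ consist of all $R\in\mathbb R_+^3$ such that, for some $1\ge\theta_1\ge\theta_2\ge0$,

$$\begin{aligned}
R_S&\le\sum_{i=1}^2\theta_i[y_i-z_i]^+,\qquad R_J\ge\sum_{i=1}^2\theta_i(h_i-y_i),\\
R_L&\ge I(X;Z)+\sum_{i=1}^2\theta_i\big(x_i-\max\{y_i,z_i\}\big).
\end{aligned}\tag{4}$$

For other $\mathbf v$, let $\Phi^*(\mathbf v)$ be empty.

**Theorem 2.** *The expression $\Phi^*$ is standard and valid on all systems. Every standard expression $\Phi$ that is valid on all systems satisfies $\Phi(\mathbf v)\subseteq\Phi^*(\mathbf v)$ for every information vector $\mathbf v$.*

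The proof is in Appendix B. The choice $\theta=(1,0)$ covers (3), and $\theta=(0,0)$ covers the zero-key region, so $\Phi^*$ is tight for all the degraded and less noisy ACs in [7]. Its achievability uses only time sharing and two specializations of Theorem 1: taking $V$ constant and taking $U=\tilde X$. Thus no standard expression valid on all systems improves on these two ways of removing a variable.

Let $C_1(M)$ be the largest key rate in $\Phi^*[M]$. For $W$ generated from $\tilde X$, write $D(W)=I(W;Y)-I(W;Z)$. Since $y_1-z_1=D(U)$ and $y_2-z_2=D(\tilde X)-D(U)$, we have

$$\begin{aligned}
C(M)&=\max_{V-U-\tilde X}\{D(U)-D(V)\},\\
C_1(M)&=\max\Big\{\max_W D(W),\ D(\tilde X)-\min_W D(W)\Big\}.
\end{aligned}\tag{5}$$

A nonstandard expression can correlate $U$ with the channel noise, and it can test exact equalities among entropies. To handle such expressions, we must reproduce information vectors exactly. We do so for the following class.

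**Definition 5.** A visible system is *split* if the following hold.

1. $Y=(Q,X_0,Y_0)$ and $Z=(Q,X_0,Z_0)$, where the state $Q$ is independent of $X$, $X_0$ is a function of $X$ with $H(X_0)>0$, and $Y_0,Z_0$ are functions of $(X,Q)$.
2. $(Y,Z)$ determines $X$.
3. $H(X)<H(Y)\le H(Z)$.

**Theorem 3.** *Let $M$ be split, and let $U$ be any finite-valued variable jointly distributed with it. There are a visible system $\hat M$ and a variable $\hat U$ such that*

$$\mathbf v(\hat M,\hat U)=\mathbf v(M,U)\qquad\text{and}\qquad C(\hat M)\le C_1(M).$$

*If $C_1(M)=0$, then $\hat M$ can be chosen reversely degraded.*

**Corollary 1.** *Let $M$ be split, and let $\Phi$ be any one-auxiliary expression valid on all visible systems. For every $n\ge1$, all tuples in $\frac1n\Phi[M^n]$ satisfy $R_S\le C_1(M)$. If $C_1(M)=0$, it is enough that $\Phi$ be valid on visible, reversely degraded systems.*

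The proofs are in Appendices C and D.

## IV. Examples

### A. Binary Sources

Let $\tilde X=X=(X_0,X_1,\dots,X_4)$ consist of five independent uniform bits. Let $Q=(Q_1,Q_2)$ have independent components, with $Q_1$ uniform on $\{1,2,3,4\}$ and $Q_2\sim\mathrm{Bern}(3/5)$, and let $Q$ be independent of $X$. The decoder and Eve both observe $(Q,X_0)$. The remaining bits are divided as follows.

| State | Decoder's part $Y_0$ | Eve's part $Z_0$ |
|---|---|---|
| $Q_2=1$ | $X_1,\dots,X_4$ except $X_{Q_1}$ | $X_{Q_1}$ |
| $Q_2=0$ | nothing | $X_1,\dots,X_4$ |

Call this system $M_{\rm b}$.

**Theorem 4.** *We have $C(M_{\rm b})=2/5$. If a one-auxiliary expression $\Phi$ is valid on visible, reversely degraded systems, then for every $n$ the region $\Phi[M_{\rm b}^n]$ contains no tuple with $R_S>0$.*

The proof is in Appendix E. Consequently, no one-auxiliary expression gives the capacity region on a class containing $M_{\rm b}$ and the stochastically degraded systems covered by [7]. This remains true after taking closures, convex hulls, or the regularization $\bigcup_n\frac1n\Phi[M^n]$.

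**Remark 1.** The number of auxiliary variables in [7] cannot be reduced to zero either. Let $\tilde X=X=(X_1,X_2)$ be two independent uniform bits, let $Z$ be constant, and let $Q$ be an independent uniform element of $\{1,2\}$. The degraded systems with $Y=(Q,X_1)$ and with $Y=(Q,X_Q)$ have the same joint entropies. The first achieves $(1,0,0)$. In the second, $I(U;Y)\le I(U;X)/2$ for every $U$ generated from $X$, which forces $R_S\le R_J$.

### B. Sources Over Finite Fields

Let $q$ be a prime power. Let $X_0$ be a uniform bit and let $X_1,X_2,X_3,Q_1,Q_2,Q_3$ be uniform on $\mathbb F_q$, all independent. With $Q=(Q_1,Q_2,Q_3)$, define the visible system $M_q$ by $X=(X_0,X_1,X_2,X_3)$ and

$$Y=(Q,\ X_0,\ X_2+Q_1X_1),\qquad Z=(Q,\ X_0,\ X_1,\ X_3+Q_2X_1+Q_3X_2).$$

**Theorem 5.** *Every system satisfies*

$$C(M)-C_1(M)\le\tfrac13H(\tilde X).$$

*The system $M_q$ has $H(\tilde X)=3\log q+1$ and $C(M_q)\ge\log q$. For every one-auxiliary expression $\Phi$ valid on all visible systems and every $n$, all tuples in $\frac1n\Phi[M_q^n]$ satisfy $R_S\le1$.*

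The proof is in Appendix F. On $M_q$, every such expression loses at least $(H(\tilde X)-4)/3$ bits. Letting $q\to\infty$ shows that the fraction $1/3$ is optimal.

## V. Conclusion

Within the framework of Definition 2, degraded and less noisy ACs require exactly one auxiliary random variable, and general ACs require two. Among standard expressions valid on all systems, (4) is the largest. Its worst-case fractional loss of key rate is optimal even among nonstandard expressions valid on all systems. We have not determined whether such a nonstandard expression can improve on $C_1$ for some system that is not split.

## Appendix A: Two Constructions

### A. Mixtures

Take finitely many independent systems $M_j$ and an independent switch $G$ with $\Pr\{G=j\}=p_j$. In their *mixture*, each of the four system variables is $A=(G,A_G)$. A mixture of visible systems is visible, and a mixture of reversely degraded systems is reversely degraded. The *trivial system* has four constant variables and capacity region $\{0\}\times\mathbb R_+^2$.

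**Lemma 1.** *The capacity region of the mixture is contained in $\sum_jp_j\mathcal R_G(M_j)$.*

*Proof.* Take $(V,U)$ as in Theorem 1 for the mixture. Given $G=j$, this pair satisfies the required Markov chain for $M_j$. Let $\kappa_j,\sigma_j,\lambda_j$ be the resulting values. Since every system variable determines $G$, (1) gives

$$\kappa=\sum_j p_j\kappa_j,\qquad\sigma=\sum_j p_j\sigma_j,\qquad\lambda=H(G)+\sum_j p_j\lambda_j.$$

Each $([\kappa_j]^+,\sigma_j,\lambda_j)$ belongs to $\mathcal R_G(M_j)$; if $\kappa_j<0$, use constant auxiliaries. The average of these tuples dominates every tuple that $(V,U)$ contributes. ∎

### B. Scrambled Linear Systems

A system is *linear* if its variables are $\mathbb F_2$-linear functions of a uniform binary vector. We identify each variable with the space of linear forms that it determines. Then $H(A)=\dim A$ and $I(A;B)=\dim(A\cap B)$.

Fix a linear system $M$ and a subspace $L\subseteq\tilde X$, and let $h,x,y,z$ be the pairs of $\mathbf v(M,L)$. Choose a basis $\xi_1,\dots,\xi_{h_1}$ of $L$, and extend it by $\eta_1,\dots,\eta_{h_2}$ to a basis of $\tilde X$. The *type* of a subspace $F\subseteq\tilde X$ is

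$$\big(\dim(F\cap L),\ \dim F-\dim(F\cap L)\big).$$

The intersections of $X,Y,Z$ with $\tilde X$ have types $x,y,z$.

Let $\mathcal T$ be the group of invertible binary matrices of order $h_1+h_2$ whose upper right $h_1\times h_2$ block is zero. It acts from the right on forms written as row vectors, and it is the stabilizer of $L$. Choosing adapted bases shows that it is transitive on the subspaces of each type.

Now take $N$ independent copies of $M$, keeping the same symbols. Each form takes values in $\mathbb F_2^N$, and $\tilde X$ is the uniform matrix with rows $\xi_1,\dots,\xi_{h_1},\eta_1,\dots,\eta_{h_2}$. Draw one independent uniform $T\in\mathcal T$, and define the *scrambled system* $M'$ by

$$\tilde X'=T^{-1}\tilde X,\qquad X'=(X,T),\qquad Y'=(Y,T),\qquad Z'=(Z,T).\tag{6}$$

Let $L'$ be the first $h_1$ rows of $\tilde X'$. Note that $\tilde X'$ is independent of $T$, and that $H(T)$ does not depend on $N$. Given $T$, each primed variable is in bijection with its unprimed version.

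If $M$ is visible, its *visible scrambling* $M''$ is defined in the same way but with $X'=\tilde X'$.

**Lemma 2.** *We have $\mathcal R_G(M')\subseteq N\,\Phi^*(\mathbf v(M,L))$. If $M$ is visible, then $C(M'')\le N\sum_i[y_i-z_i]^+$, and $M''$ is reversely degraded whenever $y\le z$.*

*Proof.* For $W$ generated from $\tilde X'$ and integers $0\le a\le h_1$, $0\le b\le h_2$, put

$$f_W(a,b)=\tfrac1N I(W;\xi^a,\eta^b\mid T).$$

For $\tau\in\mathcal T$, the triples $(W,\tilde X',T)$ and $(W,\tilde X',\tau T)$ have the same distribution. Hence $(\xi^a,\eta^b)$ may be replaced in this definition by any subspace of type $(a,b)$.

A complement of $Y\cap\tilde X$ in $Y$ is independent of $(\tilde X,T,W)$, and likewise for $X$ and $Z$. Therefore

$$\tfrac1N\big(I(W;\tilde X'),I(W;X'),I(W;Y'),I(W;Z')\big)=\big(f_W(h),f_W(x),f_W(y),f_W(z)\big).\tag{7}$$

Let $\epsilon_1=(1,0)$, $\epsilon_2=(0,1)$, and $\Delta_i(p)=f_W(p+\epsilon_i)-f_W(p)$. Wherever they are defined, these increments satisfy

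$$0\le\Delta_i\le1,\qquad \Delta_i(p)\text{ is nondecreasing in }p,\qquad \Delta_1(p)\ge\Delta_2(p-\epsilon_2).\tag{8}$$

The first claim is immediate. For the second, invariance and the independence of the rows give

$$N\Delta_1(a,b)=I(\xi_{h_1};W,\xi^a,\eta^b\mid T),$$

which is nondecreasing in $a$ and $b$. The same argument with $\eta_{h_2}$ applies to $\Delta_2$. For the third claim, let $B=(\xi^a,\eta^{b-1},T)$ and $\zeta=\eta_b+\xi_{a+1}$. Since $\zeta$ and $\eta_b$ are independent given $B$,

$$N\Delta_1(a,b)=I(W;\zeta\mid\eta_b,B)\ge I(W;\zeta\mid B)=N\Delta_2(a,b-1).$$

The last equality holds because $(\xi^a,\eta^{b-1},\zeta)$ spans a subspace of type $(a,b)$.

Take $(V,U)$ as in Theorem 1 for $M'$. Both $f_V$ and $\bar f=f_U-f_V$ are nondecreasing, the latter because $N\bar f(a,b)=I(U;\xi^a,\eta^b|V,T)$. From (1) and (7),

$$\begin{aligned}
\kappa/N&=\bar f(y)-\bar f(z)\le f_U(y)-f_U(y\wedge z),\\
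\sigma/N&=f_U(h)-f_U(y),\\
(\lambda-I(X';Z'))/N&=\bar f(x)-\bar f(y)+f_V(x)-f_V(z)\ge f_U(x)-f_U(y\vee z).
\end{aligned}\tag{9}$$

Apply (8) with $W=U$. Let $s_i=\Delta_i(y-\epsilon_i)$ if $y_i\ge1$, and $s_i=0$ otherwise. Set $\theta_1=\max\{s_1,s_2\}$ and $\theta_2=s_2$.

By (8), a step in direction $i$ that ends at a point $\le y$ increases $f_U$ by at most $\theta_i$. A step in direction $i$ that starts at a point $\ge y$ increases it by at least $\theta_i$. Sum these bounds along lattice paths in (9), and use $I(X';Z')=NI(X;Z)+H(T)$, where $I(X;Z)$ refers to one copy. This shows that $(\kappa,\sigma,\lambda)/N$ satisfies the inequalities (4), which proves the first assertion.

The key capacity depends only on $(\tilde X',Y',Z')$, so $C(M'')=C(M')$ obeys the stated bound.

Finally, suppose $M$ is visible and $y\le z$. Then $Z\cap X$ contains a subspace of type $y$, which equals $(Y\cap X)\tau$ for some $\tau\in\mathcal T$. From $Z'$, Eve can compute $\hat T=\tau T$ and the values $\varphi\hat T\tilde X'$ for all $\varphi\in Y\cap X$. She appends fresh uniform bits for a complement of $Y\cap X$ in $Y$. Given $\tilde X'$, the result has the same distribution as $Y'$. ∎

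## Appendix B: Proof of Theorem 2

### A. Converse Part

We first realize Markov vectors by linear systems. For $A=\tilde X,\ X,\ (Y,Z),\ Y,\ Z$, use the letters $a=h,x,w,y,z$, respectively, and extend the earlier notation to

$$a_1=I(U;A),\quad a_2=I(\tilde X;A|U),\quad a_3=I(X;A|\tilde X),\quad a_4=H(A|\tilde X,X).$$

Thus $h_3=h_4=x_4=0$.

These numbers are linear coordinates for Markov vectors. Indeed, $H(A)=\sum_ia_i$ and $H(A|\tilde X)=a_3+a_4$, while $H(A|X)=a_4$ for subtuples of $(Y,Z)$. These relations give all joint entropies. The mutual information of $U$ with a subtuple is $h_1$ if the subtuple contains $\tilde X$, is $x_1$ if it contains $X$ but not $\tilde X$, and is otherwise $w_1$, $y_1$, or $z_1$.

The coordinates lie in the rational polyhedral cone

$$\begin{gathered}
h_i\ge x_i\ \ (i\le2),\qquad x_i\ge w_i\ \ (i\le3),\qquad 0\le y_i,z_i\le w_i\ \ (i\le4),\\
\sum_{i\ge j}(y_i+z_i-w_i)\ge0\quad(1\le j\le4).
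\end{gathered}\tag{10}$$

The four sums are $I(Y;Z)$, $I(Y;Z|U)$, $I(Y;Z|\tilde X)$, and $I(Y;Z|X)$.

**Lemma 3.** *Every integer point of (10) is realized by a linear system with a subspace $U\subseteq\tilde X$.*

*Proof.* Take independent uniform bits arranged in four layers. Layer $i$ contains:

- $h_i-x_i$ noise bits if $i\le2$, and $x_i-w_i$ idle bits if $i\le3$;
- $[y_i-z_i]^+$ decoder bits and $[z_i-y_i]^+$ Eve bits;
- $\min\{y_i,z_i\}$ shared bits and $w_i-\max\{y_i,z_i\}$ parity bits.

By the second line of (10), layers $j,\dots,4$ together contain at least as many shared bits as parity bits. Working downward from layer 4, match each parity bit to a distinct shared bit in the same or a higher layer.

Let $U$ be layer 1, let $\tilde X$ be layers 1 and 2, and let $X$ be layers 1–3 without the noise bits. Let $Y$ consist of the decoder bits and the shared bits. Let $Z$ consist of the Eve bits and, for each shared bit, its sum with the matched parity bit, or the bit itself if it is unmatched.

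The Markov chain holds, and $a_i$ is the decrease in the entropy of $A$ when layer $i$ is revealed after the lower layers. Each sum in $Z$ stays uniform until the layer of its shared bit is revealed. The pair $(Y,Z)$ is equivalent to all decoder, Eve, shared, and parity bits. Counting bits gives the prescribed coordinates. ∎

Let $\Phi$ be standard and valid on all systems, and let $R\in\Phi(\mathbf v)$. Then $\mathbf v$ is Markov. If $R_S=0$, validity gives $R_J\ge0$ and $R_L\ge I(X;Z)$, so $R\in\Phi^*(\mathbf v)$.

Suppose $R_S>0$. Formula (4) defines $\Phi^*$ on the whole cone (10), and it is homogeneous there. Choose integer points $\mathbf g_k$ of this cone and positive integers $d_k$ with $\mathbf g_k/d_k\to\mathbf v$.

Realize $\mathbf g_k$ by Lemma 3, and scramble $N$ copies with $L=U$. Mix the result with the trivial system, giving the scrambled system probability $1/(d_kN)$. As the auxiliary variable, use $G$ together with $L'$ when the scrambled system is selected. This is a function of the enrollment measurement.

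The entropies of the scrambled system differ from $N$ times the original ones by at most $H(T)$, and $H(G)\to0$ as $N\to\infty$. So the information vector of the mixture tends to $\mathbf g_k/d_k$. Choosing $N$ large for each $k$ gives systems $\hat M_k$ with Markov vectors $\mathbf v_k\to\mathbf v$. By validity and Lemmas 1 and 2,

$$\Phi(\mathbf v_k)\subseteq\mathcal R_G(\hat M_k)\subseteq\Phi^*(\mathbf g_k/d_k).$$

Since $\Phi$ is standard, there are $R_k\in\Phi(\mathbf v_k)$ with $R_k\to R$. Pass to a subsequence along which their parameters $\theta$ in (4) converge. The limit shows that $R\in\Phi^*(\mathbf v)$.

### B. Achievability Part

For fixed $\theta$, the bounds in (4) are continuous in $\mathbf v$, so $\Phi^*$ is standard. They are also affine in $\theta$. It therefore suffices to achieve the three tuples that meet (4) with equality at the vertices of the parameter triangle.

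- For $\theta=(0,0)$, use constant auxiliaries in Theorem 1.
- For $\theta=(1,0)$, use the pair $(\text{constant},U)$ if $y_1\ge z_1$. Otherwise the tuple is dominated by the first one.
- For $\theta=(1,1)$, the tuple is dominated by the second one if $y_2\le z_2$. If $y_2>z_2$, use $(\text{constant},\tilde X)$ when $y_1\ge z_1$, and $(U,\tilde X)$ when $y_1<z_1$.

For each pair listed, (1) gives exactly the required tuple. ∎

## Appendix C: Proof of Theorem 3

We describe $\mathbf v(M,U)$ as a point of a polyhedral cone. We then approximate the generators of the smallest face containing it, without leaving the linear span of that face. A suitable mixture of the approximations has exactly the required vector.

### A. A Cone of Information Vectors

In a split system, any two of $X,Y,Z$ determine $O=(X,Y,Z)$. For any visible system with this property and any $U$, put

$$e=H(O|U),\quad u=I(U;O),\quad m_A=H(O|A,U),\quad r_A=I(U;O|A),$$

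where $A\in\{X,Y,Z\}$, and write $n_A=m_A+r_A=H(O|A)$. These eight coordinates determine the information vector, since

$$H(O)=e+u,\qquad H(A)=e+u-n_A,\qquad H(A|U)=e-m_A.$$

For distinct $A,B$, they satisfy

$$\begin{aligned}
&(\mathrm a_A)&&m_A\ge0,\\
&(\mathrm b_A)&&r_A\ge0,\\
&(\mathrm c_A)&&u-r_A=I(U;A)\ge0,\\
&(\mathrm d_{AB})&&e-m_A-m_B=I(A;B|U)\ge0,\\
&(\mathrm e_{AB})&&e+u-n_A-n_B=I(A;B)\ge0.
\end{aligned}\tag{11}$$

**Lemma 4.** *Every integer solution of (11) has a positive integer multiple that is realized by a visible linear system with a linear auxiliary variable, in which any two of $X,Y,Z$ determine the third.*

*Proof.* Work over $\mathbb F=\mathbb F_{2^k}$, and fix a subspace $E\subseteq\mathbb F^{e+u}$ of dimension $e$. For each $A$, independently draw $m_A$ uniform vectors from $E$ and $r_A$ uniform vectors from $\mathbb F^{e+u}$. Let $K_A$ be their span.

As $k\to\infty$, the following hold with probability tending to one. By (d) and (e), the $n_A+n_B$ vectors drawn for any pair are linearly independent. By (c), the last $r_A$ vectors drawn for $A$ are independent modulo $E$. For such a choice,

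$$\dim K_A=n_A,\qquad\dim(K_A\cap E)=m_A,\qquad K_A\cap K_B=\{0\}.$$

Let $\Omega$ be uniform on $\mathbb F^{e+u}$, and set $A=\Omega\bmod K_A$ and $U=\Omega\bmod E$. These maps are $\mathbb F_2$-linear and realize $k$ times the given point. ∎

Let $\mathbf v$ now denote the eight coordinates of the given pair $(M,U)$. We distinguish three cases and define a rational polyhedral cone $\Gamma\ni\mathbf v$ in each.

*Case 1: $r_X=0$.* Here $\mathbf v$ is Markov, with $y_1-z_1=r_Z-r_Y$ and $y_2-z_2=m_Z-m_Y$. Define $\Gamma$ by (11) and one sign constraint on each of these two differences. The constraint is "$\ge0$" if the difference is positive at $\mathbf v$, and "$\le0$" otherwise.

*Case 2: $r_X>0$, $I(U;Y)>0$, and $I(U;Z)>0$.*

*Case 3: $r_X>0$, and $U$ is independent of $Y$ or of $Z$.*

In Cases 2 and 3, define $\Gamma$ by (11) and $n_Z\le n_Y$. This holds at $\mathbf v$ because $H(Y)\le H(Z)$.

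Let $\Lambda$ be the linear space on which all defining inequalities of $\Gamma$ that are tight at $\mathbf v$ hold with equality. Then $\mathbf v$ is an interior point of $\Gamma\cap\Lambda$ relative to $\Lambda$. This cone has finitely many integer generators $\mathbf g_j$, and they span $\Lambda$. After rescaling, Lemma 4 realizes each $\mathbf g_j$ by a linear pair $(M_j,U_j)$.

### B. Scrambling Within $\Lambda$

Let $M_j''$ be the visible scrambling of $N$ copies of $M_j$, with the choices in the table below. In Case 1, the equation $r_X=0$ holds on $\Lambda$, so $U_j$ is a subspace of $X$ and the choice $L=U_j$ is permitted. Write $t=H(T)$ and $t'=H(T|X',U_j)\in[0,t]$.

| Case | $L$ | Auxiliary $U_j'$ | Coordinates minus $N\mathbf g_j$ |
|---|---|---|---|
| 1 | $U_j$ | $L'$ | $t$ in $e$; $t$ in $m_X$ |
| 2 | $\{0\}$ | $(U_j,T)$ | $t$ in $u$; $t$ in $r_X$ |
| 3 | $\{0\}$ | $U_j$ | $t$ in $e$; $t'$ in $m_X$; $t-t'$ in $r_X$ |

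To verify the last column, note that $Y'$ and $Z'$ contain $T$. Hence any two of $X',Y',Z'$ still determine the third, and $m_Y,m_Z,r_Y,r_Z$ are exactly multiplied by $N$. Beyond this multiplication, both $e+u$ and $n_X$ increase by $t$. The coordinate $e$ increases by $H(T|U_j')$, and $m_X$ increases by $H(T|X',U_j')$.

We claim that the new coordinate vector lies in $\Lambda$. The extra constraints defining $\Gamma$ involve only $m_Y,m_Z,r_Y,r_Z$, so they are unaffected. All inequalities (e) are strict at $\mathbf v$, since $I(A;B)\ge H(X_0)>0$. Also, $H(Q)>0$ because $H(Y)>H(X)$. We check the remaining affected inequalities case by case.

*Case 1.* Only $(\mathrm a_X)$ and $(\mathrm d_{YZ})$ are affected. At $\mathbf v$, the state $Q$ is independent of $(X,U)$. Thus $m_X=H(Q)>0$ and $I(Y;Z|U)\ge H(Q)>0$, so both are strict.

*Case 2.* Only $(\mathrm b_X)$, $(\mathrm c_Y)$, and $(\mathrm c_Z)$ are affected. They are strict by assumption.

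*Case 3.* The inequalities that may be affected are $(\mathrm a_X)$, $(\mathrm b_X)$, $(\mathrm c_X)$, and (d). Inequality $(\mathrm b_X)$ is strict by assumption. Since $U$ is independent of $Y$ or of $Z$, we have $e\ge H(Y)$, and so

$$m_X=e-H(X|U)\ge H(Y)-H(X)>0.$$

The state $Q$ is independent of $U$ and also of $X$. Therefore $I(X;Q|U)=I(U;Q|X)=r_X>0$ and $H(Q|U)>0$. Since $Y$ and $Z$ contain $Q$, all three inequalities (d) are strict.

It remains to consider $(\mathrm c_X)$. If it is tight at $\mathbf v$, it is tight at $\mathbf g_j$. Then $U_j$ is independent of $(X,T)$, and hence of $X'$, so it remains tight. This proves the claim.

### C. Exact Realization

If $I(U;X_0)>0$, all inequalities (c) are strict at $\mathbf v$, and we let $\boldsymbol\omega$ be the unit vector in coordinate $u$. Otherwise $H(X_0|U)>0$, so all inequalities (d) are strict, and we let $\boldsymbol\omega$ be the unit vector in coordinate $e$. In both cases $\boldsymbol\omega\in\Lambda$.

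Fix $\delta>0$ such that $\mathbf v-\delta\boldsymbol\omega$ is still relatively interior to $\Gamma\cap\Lambda$. It is then a combination of the $\mathbf g_j$ with strictly positive coefficients.

Write the coordinates of $(M_j'',U_j')$ as $N\mathbf g_j^{(N)}$. We have shown that $\mathbf g_j^{(N)}\in\Lambda$, and the table gives $\mathbf g_j^{(N)}\to\mathbf g_j$. Choose a basis of $\Lambda$ among the $\mathbf g_j$, and adjust only the coefficients of that basis. For large $N$ this gives

$$\mathbf v-\delta\boldsymbol\omega=\sum_jc_j^{(N)}\mathbf g_j^{(N)},\tag{12}$$

with positive coefficients that stay bounded as $N\to\infty$.

Take the pairs $(M_j'',U_j')$ to be independent. Let $\hat M$ be their mixture with probabilities $c_j^{(N)}/N$, with the remaining probability assigned to the trivial system with a constant auxiliary. For large $N$ this is well defined and $H(G)\le\delta$. Append an independent variable to $G$ so that its entropy is exactly $\delta$.

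If $\boldsymbol\omega$ is in coordinate $u$, take $\hat U=(G,U_G')$. If it is in coordinate $e$, take $\hat U=(U_j')_j$, which is independent of $G$. By the chain rule, the coordinates of $(\hat M,\hat U)$ are the average of those of the branches plus $H(G)\boldsymbol\omega$. By (12), they equal $\mathbf v$.

In Cases 2 and 3, $L=\{0\}$, so each branch has $y_1=z_1=0$ and $y_2-z_2=n_Z-n_Y\le0$. By Lemma 2, $\hat M$ is reversely degraded, and $C(\hat M)=0$.

In Case 1, put $\ell=[r_Z-r_Y]^++[m_Z-m_Y]^+$. On $\Gamma$, this is a linear function of $m_Y,m_Z,r_Y,r_Z$. In those four coordinates, $\mathbf g_j^{(N)}$ agrees with $\mathbf g_j$ and $\boldsymbol\omega$ vanishes. Lemmas 1 and 2 and (12) give

$$C(\hat M)\le\sum_jc_j^{(N)}\ell(\mathbf g_j)=\ell(\mathbf v)\le C_1(M).$$

If $C_1(M)=0$, both sign constraints are "$\le0$". Every branch then has $y\le z$, so $\hat M$ is reversely degraded. ∎

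## Appendix D: Proof of Corollary 1

The system $M^n$ is split. For $W$ generated from $X^n$, put $W_i=(W,Z^{i-1},Y_{i+1}^n)$. Telescoping and the independence of the copies give

$$I(W;Y^n)-I(W;Z^n)=\sum_{i=1}^n\{I(W_i;Y_i)-I(W_i;Z_i)\},\tag{13}$$

and $W_i-X_i-(Y_i,Z_i)$ holds. The left side therefore lies between $n\min D$ and $n\max D$. It equals $nD(X)$ for $W=X^n$. By (5), $C_1(M^n)\le nC_1(M)$.

Let $R\in\Phi(\mathbf v(M^n,U))$, and apply Theorem 3 to $(M^n,U)$. Then $R\in\Phi[\hat M]\subseteq\mathcal R_G(\hat M)$, so $R_S\le nC_1(M)$. When $C_1(M)=0$, this uses validity only on a visible, reversely degraded system. ∎

## Appendix E: Proof of Theorem 4

We have $H(X)=5$, $H(Y)=H(Q)+14/5$, and $H(Z)=H(Q)+16/5$, with $H(Q)>2.9$. The other conditions of Definition 5 hold by construction, so $M_{\rm b}$ is split.

For $W$ generated from $X$, let $s_k$ be the average of

$$I(W;X_{\pi(k)}\mid X_0,X_{\pi(1)},\dots,X_{\pi(k-1)})$$

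over all permutations $\pi$ of $\{1,2,3,4\}$. Independence of the bits gives $0\le s_1\le s_2\le s_3\le s_4\le1$. By the chain rule,

$$\begin{aligned}
D(W)&=\tfrac35(s_1+s_2+s_3)-\tfrac35s_1-\tfrac25(s_1+s_2+s_3+s_4)\\
&=\tfrac15(s_2+s_3-2s_1-2s_4).
\end{aligned}\tag{14}$$

Hence $-2/5\le D(W)\le0$ and $D(X)=-2/5$. By (5), $C_1(M_{\rm b})=0$ and $C(M_{\rm b})\le2/5$.

Now take, with addition modulo 2,

$$U=(X_1+X_2,\ X_2+X_3,\ X_3+X_4),\qquad V=X_1+X_2+X_3+X_4.$$

Then $V$ is a function of $U$. Their sequences $(s_k)$ are $(0,1,1,1)$ and $(0,0,0,1)$, respectively, so $D(U)-D(V)=2/5$. Thus $C(M_{\rm b})=2/5$, and Corollary 1 completes the proof. ∎

## Appendix F: Proof of Theorem 5

Let $(V,U)$ attain $C(M)$. By (5), $C_1(M)$ is at least each of $D(U)$, $0$, and $D(\tilde X)-D(V)$. So $C(M)-C_1(M)$ is at most each of

$$-D(V)\le I(V;\tilde X),\qquad D(U)-D(V)\le I(U;\tilde X|V),\qquad D(U)-D(\tilde X)\le H(\tilde X|U).$$

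The three right-hand sides sum to $H(\tilde X)$, which proves the first assertion.

For the example we need a hashing inequality. If $(A,B)$ takes values in $\mathbb F_q^2$ and $\Theta$ is an independent uniform element of $\mathbb F_q$, then

$$H(B+\Theta A\mid\Theta)\ge H(A)-1.\tag{15}$$

To see this, let $p_s$ be the distribution of $B+sA$. Two pairs with different first coordinates collide for exactly one $s$. Thus, for fixed $(a,b)$, the average of $p_s(b+sa)$ over $s$ is at most $P_A(a)+1/q$. Applying Jensen's inequality twice gives

$$H(B+\Theta A|\Theta)\ge-\mathbb E\log\Big(P_A(A)+\frac1q\Big)=H(A)-\mathbb E\log\Big(1+\frac1{qP_A(A)}\Big)\ge H(A)-1.$$

The system $M_q$ is split, since $(Y,Z)$ determines $X$, $H(Y)=4\log q+1$, and $H(Z)=5\log q+1$. The choice $V=(X_0,X_1)$ and $U=(V,X_2)$ gives $\kappa=\log q$, so $C(M_q)\ge\log q$.

Let $W$ be generated from $X$. Applying (15) given $(W,X_0)$ yields

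$$I(W;Y)\le I(W;X_0)+\log q-H(X_1|W,X_0)+1=I(W;X_0,X_1)+1\le I(W;Z)+1.$$

Applying it given $(W,X_0,X_1)$ yields

$$I(X;Z|W)\ge H(X_0,X_1,X_2|W)-1\ge I(X;Y|W)-1.$$

These inequalities say that $D(W)\le1$ and $D(X)-D(W)\le1$. Hence $C_1(M_q)\le1$, and Corollary 1 completes the proof. ∎
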